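# Joint Source-Channel Coding for the Cognitive Radio Channel with Correlated Sources and Strong Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the transmission of two Gaussian sources with correlation $0\le\rho<1$ over the bandwidth-matched Gaussian cognitive radio channel, when the gain $h$ from the secondary transmitter to the primary receiver exceeds one. In very strong interference, Huang and Narayanan left a gap between their inner and outer distortion bounds, and asked for a scheme that meets the outer bound at $\rho=0$ and adapts to $\rho$. For each boundary point of that bound with private secondary power $q>0$, we give two explicit thresholds on $\rho^2/(1-\rho^2)$. Up to the first, a hybrid digital-analog scheme attains the point exactly. Above the second, no code attains it. The thresholds coincide under an explicit condition, and always differ by a factor of at most $1+1/(h^2q)$. We also give a lattice scheme for every strong-interference channel whose cross gains have product different from one. For fixed gains and fixed $\rho$, it determines the whole distortion region to within a factor $1+O(P^{-1/3})$, where $P$ is the smaller transmit power.

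## I. Introduction and Problem Statement

In this paper, a primary and a secondary user send length-$n$ i.i.d. Gaussian sources $V_1$ and $V_2$ over $n$ uses of the channel

$$Y_1=X_1+h_2X_2+Z_1,\qquad Y_2=h_1X_1+X_2+Z_2. \tag{1}$$

The sources and the white Gaussian noises have zero mean and unit variance. The input $X_1$ is a function of $V_1$, and $X_2$ is a function of $(V_1,V_2)$. Their average powers are at most $P_1,P_2>0$. Receiver $i$ estimates $V_i$ with mean squared error (MSE) $D_i$. The distortion region $\mathcal D$ is the closure of the set of pairs $(D_1,D_2)$ that some code meets.

We assume strong interference, $|h_2|>1$. By changing signs, we may take $h:=h_2>1$ and source correlation $\rho\in[0,1)$. We write

$$V=V_1,\qquad V_2=\rho V+\bar\rho W,\qquad \bar\rho=\sqrt{1-\rho^2},\qquad \beta=\rho/\bar\rho,$$

where $W$ is standard Gaussian and independent of $V$. Full-power inputs with correlation $\omega$ give the output powers

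$$s_1(\omega)=1+P_1+h^2P_2+2h\omega\sqrt{P_1P_2},\qquad s_2(\omega)=1+h_1^2P_1+P_2+2h_1\omega\sqrt{P_1P_2}.$$

The interference is *very strong* if $s_2(\omega)\ge s_1(\omega)$ for all $\omega\in[-1,1]$. For this case, Huang and Narayanan [1, Sec. VI] give an outer bound with boundary

$$(D_1,D_2)=\left(\frac{1+q}{s_1(\omega)},\ \frac{1-\rho^2}{1+q}\right),\qquad q=(1-\omega^2)P_2,\quad 0\le\omega\le1. \tag{2}$$

Their scheme misses this curve even at $\rho=0$. They ask for a scheme that reaches it at $\rho=0$ and also benefits from correlation. Since (2) is derived by revealing $V_1$ to the secondary receiver, it is not clear that it can be reached for any $\rho>0$.

Fix $\omega\in[0,1)$, and put

$$A=\sqrt{P_1}+h\omega\sqrt{P_2},\qquad B=h_1\sqrt{P_1}+\omega\sqrt{P_2},\qquad \alpha=\frac q{1+q},$$

so that $s_1=1+h^2q+A^2$ and $s_2=1+q+B^2$. Define

$$L=\frac{s_1}{1+q}-1,\qquad L_2=\frac{B^2}{1+q},\qquad L_1=\alpha L_2+(A-h\alpha B)^2,$$

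$$\ell_{\rm in}=\frac{A^2}{1+h^2q},\qquad \ell_{\rm out}=\frac{A^2}{h^2+h^2q}.$$

If $s_2\ge s_1$, then $0<\ell_{\rm out}<\ell_{\rm in}<L\le L_2$. Let

$$T(\ell)=\alpha^2L_2\times\begin{cases}\dfrac{L_2-L}{L_2-L_1},&L_1<L,\\[2mm] \dfrac{L-\ell}{L_1-\ell},&L_1\ge L.\end{cases}$$

**Theorem 1.** *Let $h>1$, $0\le\omega<1$ and $s_2(\omega)\ge s_1(\omega)$. The point (2) belongs to $\mathcal D$ if $\beta^2\le T(\ell_{\rm in})$. It does not belong to $\mathcal D$ if $\beta^2>T(\ell_{\rm out})$.*

When $L_1\le L$, the thresholds are equal, so the condition is necessary and sufficient. When $L_1>L$, we locate the threshold only up to the factor

$$\frac{T(\ell_{\rm out})}{T(\ell_{\rm in})}\le\frac{L-\ell_{\rm out}}{L-\ell_{\rm in}}=\Big(1-\frac1{s_1}\Big)\Big(1+\frac1{h^2q}\Big).$$

Our second result concerns the whole region and does not require very strong interference. Let $\mathcal O$ be the set of pairs satisfying

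$$D_1\ge\frac{1+q}{s_1(\omega)},\qquad D_2\ge\max\Big\{\frac{1-\rho^2}{1+q},\frac1{s_2(\omega)}\Big\} \tag{3}$$

for some $\omega\in[-1,1]$ and $0\le q\le(1-\omega^2)P_2$.

**Theorem 2.** *If $h>1$, then $\mathcal D\subseteq\mathcal O$. If also $h_1h\ne1$, there is a constant $\kappa=\kappa(h_1,h,\rho)$ such that, whenever $P=\min(P_1,P_2)\ge\kappa$,*

$$(1+\kappa P^{-1/3})\,\mathcal O\subseteq\mathcal D .$$

Section II discusses earlier work. Section III derives the two outer bounds, and Section IV presents the two schemes. Section V completes the proof of Theorem 2 and gives examples. Section VI concludes.

## II. Related Work on Cognitive Channels and Correlated Sources

For independent messages, Marić, Yates and Kramer [2] found the capacity region in very strong interference. Rini, Tuninetti and Devroye [3] obtained a constant-gap approximation for all gains. They also found a regime in which it is optimal for the primary receiver to decode the secondary user's dirty paper codeword. Rini, Kurniawan and Goldsmith [4] extended this by splitting the primary message. Our first scheme is a source-channel counterpart of their construction, with an analog quantization error in place of the private message.

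For correlated sources over (1), we know of no published improvement on [1]. There the primary user transmits uncoded and decodes linearly, so the secondary user's private signal costs it a factor $1+h^2q$ in distortion. In (2) the cost is only $1+q$.

The closest solved problem is broadcasting a bivariate Gaussian source. Tian, Diggavi and Shamai [7] met the outer bounds of [5], [6] by tuning an analog gain until the genie's side information became useless. We borrow that idea. The new difficulty is that the primary receiver must remove a codeword that was precoded for the other receiver. For the symmetric strong interference channel without cognition, Estella Aguerri and Gündüz [8] showed that vector quantization is optimal at high SNR.

Our hybrid digital-analog (HDA) scheme also builds on Wilson, Narayanan and Caire [9] and on hybrid coding [10]. The lattice scheme uses modulo-lattice precoding [11], and aligns two transmitters on one lattice as in [12]. Lattices have been used in other cognitive networks with independent messages [13], [14]. In the converse, we follow Polyanskiy and Wu [15] in replacing a noisy capacity-achieving codeword by Gaussian noise through a transportation inequality.

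## III. Outer Bounds

Throughout this section, mutual informations and differential entropies $\mathsf h(\cdot)$ are in nats and divided by $n$. We write $\langle X,X'\rangle=\frac1n\mathbb E[X^TX']$, with norm $\|\cdot\|$. Each occurrence of $Z$ is a fresh standard Gaussian vector.

### A. Outer Bound 1

Given a code, define

$$\omega=\frac{\langle X_1,X_2\rangle}{\sqrt{P_1P_2}},\qquad R=X_2-\mathbb E[X_2|V],\qquad 1+q=e^{2I(W;Y_2|V)}.$$

Then $\|Y_i\|^2\le s_i(\omega)$. Since $X_1$ is a function of $V$,

$$q\le\|R\|^2\le(1-\omega^2)P_2. \tag{4}$$

The rate-distortion bound, applied with and without conditioning on $V$, gives the two bounds on $D_2$ in (3). For the primary user,

$$\frac12\log\frac1{D_1}\le I(V;Y_1)=I(V,W;Y_1)-I(W;Y_1|V)\overset{(a)}\le\frac12\log\frac{s_1(\omega)}{1+q}. \tag{5}$$

In (a) we use the maximum entropy bound and the fact that, given $V$, the output $Y_2$ is a degraded version of $Y_1$. Hence $\mathcal D\subseteq\mathcal O$.

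### B. Outer Bound 2

We now prove the converse part of Theorem 1. Suppose that a sequence of codes approaches the point (2), and let $\beta>0$. All relations below are between limits along this sequence, with the other parameters fixed. The quantities involved are bounded, so a fixed free ultrafilter makes all the limits exist at once. Facts (F1)–(F3) on Gaussian observations are collected in Appendix A.

The value of $D_2$, together with (4), forces the codes' $q$ to be at least the $q$ in (2), and their $\omega$ to be at most the $\omega$ in (2). The value of $D_1$ then forces equality throughout (4) and (5). In particular, both powers are used fully. With $G=X_1/\sqrt{P_1}$, it follows that $\|\mathbb E[X_2|V]-\omega\sqrt{P_2}\,G\|=0$. Thus, up to terms of vanishing norm,

$$Y_1=AG+hR+Z_1,\qquad Y_2=BG+R+Z_2,$$

where $\|G\|=1$ and $\|R\|^2=q$. We also have $\mathsf h(Y_1)=\frac12\log(2\pi es_1)$ and $e^{2I(V;Y_1)}=1/D_1=1+L$.

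For a positive semidefinite $2\times2$ matrix $\theta$, let $O_\theta=\theta^{1/2}(G,R)^T+Z$, acting symbol by symbol. By (F2), $Y_i$ may be exchanged with $O_{\theta_i}$, where

$$\theta_1=(A,h)^T(A,h),\qquad \theta_2=(B,1)^T(B,1).$$

Put $J=\operatorname{diag}(1,0)$, $G_\gamma=\sqrt\gamma\,G+Z$, $V_{(\lambda)}=\sqrt\lambda\,V+Z$, and $\mathcal E(\cdot)=e^{2I(V;\,\cdot\,)}$.

Let $M$ be any side information generated from $V$ alone with fresh randomness, with $I(V;M)$ bounded. Define

$$j(\theta)=I(V;M,O_\theta),\qquad \varphi(\gamma)=I(V;M,G_\gamma).$$

The proof shows that $G$ must contain an analog component whose size grows with $\beta$, and that the two receivers limit this size.

*Step 1: Cleaner observations of $R$ add nothing once $V$ is known.* The function $\psi(\gamma)=I(W;\sqrt\gamma R+Z|V)$ is concave and nondecreasing. By equality in (5), $\psi(1)=\psi(h^2)$. Since $h>1$,

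$$\psi(\gamma)=\tfrac12\log(1+q)\qquad\text{for all }\gamma\ge1. \tag{6}$$

Let $F=V_2/\bar\rho=W+\beta V$, which receiver 2 estimates with MSE $1/(1+q)$. For $\theta\succeq\theta_2$, (6) gives

$$\tfrac12\log\tfrac{2\pi e}{1+q}\ge\mathsf h(F|Y_2)\ge\mathsf h(F|M,O_\theta)\ge\mathsf h(F|V,M,O_\theta)=\tfrac12\log\tfrac{2\pi e}{1+q}.$$

Therefore

$$I(V;F|M,O_\theta)=0\qquad\text{for }\theta\succeq\theta_2. \tag{7}$$

*Step 2: At lower SNR, $R$ acts as Gaussian noise.* We claim that

$$j(\theta)=\varphi\Big(\theta_{11}-\frac{q\,\theta_{12}^2}{1+q\,\theta_{22}}\Big)\qquad\text{for }0<\theta_{22}\le1. \tag{8}$$

By (6) and $\|R\|^2=q$, the normalized conditional divergence of $R+Z$ given $V$ from $\mathcal N(0,(1+q)I)$ vanishes. Talagrand's inequality [16] bounds the squared Wasserstein distance from this Gaussian by $2(1+q)$ times the divergence. So we can couple $R+Z$ with a vector $N\sim\mathcal N(0,(1+q)I)$, independent of $(V,M)$, such that $\|R+Z-N\|=0$.

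For $\theta_{22}<1$, the observation $O_\theta$ is equivalent to $G_{\theta_{11}-\theta_{12}^2/\theta_{22}}$ together with

$$\frac{\theta_{12}}{\theta_{22}}G+(R+Z)+\sqrt{1/\theta_{22}-1}\,Z'.$$

By (F2), we may replace $R+Z$ by $N$. Adding the two resulting SNRs for $G$ gives (8). The case $\theta_{22}=1$ follows by continuity, using (F1) and

$$j(\theta)=I(V;M)+I(G,R;O_\theta|M)-\psi(\theta_{22}). \tag{9}$$

*Step 3: Revealing $R+\alpha BG$ does not help receiver 2.* Let $u=(\alpha B,1)^T$ and $w=(1,-\alpha B)^T$, so that $w\perp u$. Note that $\alpha L_2+w^T\theta_iw=L_i$ for $i=1,2$.

Fix $\gamma>0$ and let $\theta^\gamma=\theta_2+\gamma J$, which is positive definite. For small $t\ge0$, the argument of $\varphi$ in (8) at $\theta^\gamma-tuu^T$ is

$$B^2+\gamma-t\alpha^2B^2-\frac{qB^2(1-t\alpha)^2}{(1+q)(1-t\alpha)}=L_2+\gamma .$$

It does not depend on $t$.

Since $(V,F)$ determines $(G,R)$, the function

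$$j_F(\theta):=I(V;M,F,O_\theta)=I(V;M,F)+I(G,R;O_\theta|M,F)$$

is concave and nondecreasing. It is at least $j$, and by (7) it equals $j$ for $\theta\succeq\theta_2$. Thus, for small $t>0$,

$$j_F(\theta^\gamma-tuu^T)\ge j(\theta^\gamma-tuu^T)=j(\theta^\gamma)=j_F(\theta^\gamma).$$

A nondecreasing concave function that is flat on an interval stays flat afterwards. Hence

$$j(\theta^\gamma+tuu^T)=\varphi(L_2+\gamma)\qquad\text{for all }t\ge0. \tag{10}$$

We deduce that

$$j(\theta)\le\varphi(\alpha L_2+w^T\theta w)\quad\text{if }w^T\theta w\ge(1-\alpha)L_2,\qquad\text{with equality if }\theta\succ\theta_2. \tag{11}$$

Indeed, $w^T\theta'w<w^T\theta''w$ implies $\theta'\preceq\theta''+tuu^T$ for large $t$. Taking $(\theta',\theta'')=(\theta,\theta^\gamma)$ and using (10) and continuity gives the inequality.

For the equality, (6), (9) and (10) give $I(G,R;O_{tuu^T}|M,O_{\theta^\gamma})=0$. If $\theta\succ\theta_2$, then $\theta\succeq\theta^\gamma$ for small $\gamma$, and further conditioning can only reduce this information. So $j(\theta+tuu^T)=j(\theta)$. Taking $(\theta',\theta'')=(\theta^\gamma,\theta)$, with $\gamma$ increasing to $w^T(\theta-\theta_2)w$, gives the reverse inequality.

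*Step 4: $G$ has an analog component.* Let $U=\widehat V_2/\bar\rho$ be the estimate of $F$ computed from $Y_2$. Let $U'$ be the same estimate computed from $Y_2'$, which has the same inputs and independent noise. Both have MSE $1/(1+q)$.

By (6) with $\gamma=2$, the MSE of $F^*=\mathbb E[F|V,Y_2,Y_2']$ is no smaller. Orthogonality then gives $\|U-F^*\|=\|U'-F^*\|=0$. Moreover, $F^*-\beta V$ has conditional mean zero given $V$, and its squared norm is $\alpha$.

Let $\Omega=U'+\sigma Z$ with $\sigma>0$, and let $O'=O_{\gamma J+tuu^T}$. For $\gamma>0$ and large $t$,

$$\begin{aligned}I(V;M,\Omega,G_{(1-\alpha)L_2})&\overset{(a)}\le I(V;M,\Omega,O_{\theta_2},O')\\&\overset{(b)}=I(V;M,U+\sigma Z,Y_2,O')\\&\overset{(c)}=\varphi(L_2+\gamma).\end{aligned}$$

Here (a) holds because $(1-\alpha)L_2J\preceq\theta^\gamma+tuu^T$. Step (b) applies (F2), first to replace $O_{\theta_2}$ by $Y_2$ and then to replace $U'$ by $U$. Step (c) uses (10) and the fact that $U$ is a function of $Y_2$.

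Let $\gamma\to0$. The result says that, in the presence of $G_{(1-\alpha)L_2}$ and any $M$, replacing $\Omega$ by a fresh $G_{\alpha L_2}$ does not reduce the information about $V$. Take $k$ copies of $\Omega$, conditionally independent given $V$, and replace them one at a time. This gives

$$\mathcal E(G_{(1-\alpha)L_2+k\alpha L_2})\ge\mathcal E(\Omega_1,\dots,\Omega_k)\ge\frac{k\beta^2}{\alpha+\sigma^2}.$$

The last inequality holds because the average of the $\Omega_i/\beta$ estimates $V$ with MSE $(\alpha+\sigma^2)/(k\beta^2)$. Letting $k\to\infty$ and then $\sigma\to0$, we get

$$\limsup_{\gamma\to\infty}\frac{\mathcal E(G_\gamma)}\gamma\ge y:=\frac{\beta^2}{\alpha^2L_2}.$$

For $O=O_{\theta_1}$ or $O=V_{(\lambda)}$, the function $\mathcal E(O,G_\gamma)$ is concave in $\gamma$ by (F3), and it is at least $\mathcal E(G_\gamma)$. Its slope is therefore at least $y$ everywhere:

$$\mathcal E(O,G_{\gamma'})\ge\mathcal E(O,G_\gamma)+(\gamma'-\gamma)y\qquad\text{for }\gamma'\ge\gamma\ge0. \tag{12}$$

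*Step 5: The case $L_1<L$.* Apply (12), and then (11) with $M$ empty and $\theta=\theta_1+(L_2-L_1)J$:

$$1+L+(L_2-L_1)y\le\mathcal E(O_{\theta_1},G_{L_2-L_1})\le\mathcal E(G_{L_2})\le1+L_2 .$$

This is $\beta^2\le T(\ell_{\rm out})$.

*Step 6: The case $L_1\ge L$.* Write $\ell=\ell_{\rm out}$, take $M=V_{(\lambda)}$, and put $f(\gamma)=\mathcal E(M,G_\gamma)$. The observation $\tilde O=O_{\theta_1/h^2}$ is degraded with respect to $O_{\theta_1}$. By (8), $\mathcal E(M,\tilde O,G_\gamma)=f(\gamma+\ell)$.

Since $Y_1$ has maximal entropy, the entropy power inequality gives

$$\mathcal E(\tilde O)\ge\frac{s_1/h^2+1-1/h^2}{1+q}=1+\ell.$$

Together with (F3), this yields

$$1+\ell+\lambda\le f(\ell)\le\mathcal E(M,O_{\theta_1})\le(1+L)(1+\lambda D_1)=1+L+\lambda. \tag{13}$$

Because $h>1$, we can fix $\gamma$ with $\theta_1+\gamma J\succ\theta_2$. Then

$$\frac{f(\gamma+L_1)}{\mathcal E(M,O_{\theta_1})}\overset{(a)}=e^{2I(V;G_\gamma|M,O_{\theta_1})}\overset{(b)}\le e^{2I(V;G_\gamma|M,\tilde O)}=\frac{f(\gamma+\ell)}{f(\ell)},$$

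where (a) is the equality in (11), and (b) holds because conditioning reduces the entropy of $G_\gamma$. Combining this with (12) and (13),

$$1+\frac{(L_1-\ell)y}{f(\gamma+\ell)}\le\frac{f(\gamma+L_1)}{f(\gamma+\ell)}\le1+\frac{L-\ell}{1+\ell+\lambda}. \tag{14}$$

Now let $\lambda\to\infty$. We have $f(0)=1+\lambda$, and $f(\ell)/f(0)\to1$ by (13). Since $\log f$ is concave and nondecreasing, $f(\gamma+\ell)/\lambda\to1$ as well. So (14) gives $(L_1-\ell)y\le L-\ell$, which is again $\beta^2\le T(\ell_{\rm out})$. This proves the converse part of Theorem 1. ∎

## IV. Proposed Schemes

Both schemes use shared randomness and exceed the power constraints by an arbitrarily small amount. Time sharing among finitely many deterministic codes removes the randomness, and time sharing with silence removes the excess.

### A. HDA Scheme

Assume the hypotheses of Theorem 1 and $\beta^2\le T(\ell_{\rm in})$. In either case of the definition of $T$, the number $y=\beta^2/(\alpha^2L_2)$ satisfies

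$$y\le1,\qquad (L_2-L_1)y\le L_2-L,\qquad (L_1-\ell_{\rm in})y\le L-\ell_{\rm in}. \tag{15}$$

Put

$$x=1+L-L_1y,\qquad g=\frac{\beta\sqrt{1+q}}{\alpha B}.$$

Then $g^2=y$, and (15) gives $x\ge1+\ell_{\rm in}(1-y)\ge1$.

Write $V=U_0+E$, where $U_0$ and $E$ are independent Gaussians and $E$ has variance $1/x$. Let $U_0'\sim\mathcal N(0,1)$ and $N_0\sim\mathcal N(0,\alpha)$ be independent of everything else. Define

$$G=gE+\sqrt{1-y/x}\;U_0',\qquad R=\frac q{\sqrt{1+q}}W+N_0 .$$

These are independent, with variances $1$ and $q$. The auxiliary variables and the inputs are

$$U_c=(U_0,U_0'),\qquad U=R+\alpha BgE,\qquad X_1=\sqrt{P_1}\,G,\qquad X_2=\omega\sqrt{P_2}\,G+R .$$

If $x=1$, then $y=1$, and $U_c$ is omitted.

*Codebook Generation:* Draw $e^{nr_c}$ i.i.d. codewords for $U_c$. For each of them, draw a separate book of $e^{nr}$ i.i.d. codewords for $U$.

*Encoding:* Both transmitters select the first $U_c$ codeword that is typical with $V$. The secondary transmitter then selects the first codeword of the attached book that is typical with $(U_c,V,W)$. The inputs are formed as above, with $E=V-U_0$ and $R=U-\alpha BgE$.

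*Decoding:* Each receiver looks for the unique pair of codewords that is typical with its output.

By Appendix B, this succeeds if, for $i=1,2$,

$$I(U;V,W|U_c)\le I(U;Y_i|U_c),\qquad I(U_c,U;V,W)\le I(U_c,U;Y_i). \tag{16}$$

To check (16), note that $I(U_c;V,W)=\frac12\log x$ and

$$I(U;V,W|U_c)=\frac12\log\frac{(1+q)(x+\alpha L_2y)}x,\qquad \operatorname{var}(E|U_c,U)=\frac1{x+\alpha L_2y}.$$

Given $(U_c,U)$, the outputs reduce to $(A-h\alpha B)gE+Z_1$ and $(1-\alpha)BgE+Z_2$. Hence

$$\operatorname{var}(Y_i|U_c,U)=\frac{x+L_iy}{x+\alpha L_2y},$$

and (16) becomes

$$(1+q)(x+L_iy)\le\min\{x\operatorname{var}(Y_i|U_c),\ s_i\}.$$

For $i=1$, the left side equals $s_1$. The remaining condition, $s_1\le(1+h^2q)x+A^2y$, is the third inequality of (15). For $i=2$, the left side equals $(1+q)x+B^2y=x\operatorname{var}(Y_2|U_c)$. The remaining condition is the second inequality of (15).

*Estimation:* Receiver 1 estimates $V$ linearly from $(U_c,U,Y_1)$, and obtains

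$$D_1=\frac1{x+L_1y}=\frac{1+q}{s_1}.$$

Receiver 2 uses $\widehat V_2=\rho U_0+\bar\rho\,U/\sqrt{1+q}$. Our choice of $g$ cancels $E$ from its error:

$$V_2-\widehat V_2=\bar\rho\Big((1-\alpha)W-\frac{N_0}{\sqrt{1+q}}\Big).$$

The variance of this error is $\bar\rho^2/(1+q)$. Thus (2) is achieved, which completes the proof of Theorem 1. ∎

### B. Lattice Based Scheme

The HDA scheme is limited because receiver 1 must decode $U$. In our second scheme, it instead removes the interference modulo a lattice. We assume only $h>1$ and $b:=1-h_1h\ne0$.

We use three standard ingredients. Write $Q_\Gamma$ for the nearest-point map of a lattice $\Gamma$, and $[x]_\Gamma=x-Q_\Gamma(x)$.

1. *Good lattices* [18]. For any $\varepsilon>0$ and large $k$, there is a lattice $\Lambda\subset\mathbb R^k$ with second moment $1+\varepsilon$, normalized second moment arbitrarily close to $1/(2\pi e)$, and $\Pr[Q_\Lambda(Z)\ne0]$ arbitrarily small. Since $|Q_\Lambda(Z)|\le2|Z|$, the power of $Q_\Lambda(Z)$ is also arbitrarily small. The same holds for $Q_{h\Lambda}(Z)$. We omit such vanishing terms below.

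2. *Dithered precoding* [11]. Let $\Gamma$ be $\Lambda$ scaled to second moment $p$, and let $\Delta$ be a shared dither, uniform on its Voronoi cell. The signal $C=[m-\frac p{p+\nu}S-\Delta]_\Gamma$ is uniform on that cell and independent of $(m,S)$. If the receiver sees $S+C$ plus independent noise of power $\nu$, an outer code on $m$ achieves rate $\frac12\log(1+p/\nu)$.

3. *Wyner–Ziv refinement* [19]. If blockwise i.i.d. side information gives MSE $d$, a message of rate $r$ reduces the MSE to $de^{-2r}$. This follows from a Gaussian test channel and the maximum entropy bound, so the side information need not be Gaussian.

We code over many $k$-blocks with independent dithers. Reconstructions are clipped to a ball of radius $\sqrt{2n}$, so that decoding errors contribute vanishing distortion.

Choose a positive semidefinite $2\times2$ matrix $K$, a power $q\ge0$, and $c\in[0,\sqrt q]$. Let

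$$\mathbf a_1=(1,h)^T,\qquad \mathbf a_2=(h_1,1)^T,\qquad t=\sqrt{\mathbf a_2^TK\mathbf a_2},\qquad \mathbf z=(1,-h_1)^T/b .$$

Put $\mathbf v=K\mathbf a_2/t$, or $\mathbf v=0$ if $t=0$. The matrix $K-\mathbf v\mathbf v^T$ is positive semidefinite and annihilates $\mathbf a_2$, so it equals $p\,\mathbf z\mathbf z^T$ for some $p\ge0$. With $a=\mathbf a_1^T\mathbf v$, we have $\mathbf a_1^TK\mathbf a_1=a^2+p$.

*Encoding:* The symbols $m_0,m_1$ carry a Wyner–Ziv message about $V$, and $m_2$ carries one about $V_2$. Let $C_1$, of power $p$, be $m_1$ precoded against $aV$. Let $C_2$, of power $q-c^2$, be $m_2$ precoded against $tV+cW$. Put

$$(\tilde X_1,\tilde X_2)^T=\mathbf vV+\mathbf zC_1+(0,\,cW+C_2)^T,\qquad S=h_1\tilde X_1+\tilde X_2=tV+cW+C_2 .$$

With two more dithers, form

$$N_1=[m_0-b\tilde X_1-\Delta_1]_{h\Lambda},\qquad N_2=[-S-\Delta_2]_\Lambda,$$

and transmit

$$X_1=\tilde X_1+\frac{N_1}b,\qquad X_2=\tilde X_2+N_2-\frac{h_1N_1}b .$$

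The input $X_1$ does not depend on $W$. The dithers make $C_1,C_2,N_1,N_2$ independent of each other, of the sources and of the messages. The transmit powers are $K_{11}+\pi_1$ and $K_{22}+q+\pi_2$, where

$$\pi_1=h^2/b^2,\qquad \pi_2=1+h_1^2h^2/b^2 .$$

*Decoding:* Receiver 2 sees $S+N_2+Z_2$, and $S+N_2+\Delta_2\in\Lambda$. Rounding to the lattice gives $S+N_2+Q_\Lambda(Z_2)$, which is $S$ in independent noise of unit power. It therefore decodes $m_2$ at rate $\frac12\log(1+q-c^2)$.

Receiver 1 sees $Y_1=bX_1+h(S+N_2)+Z_1$, so

$$[Y_1+\Delta_1+h\Delta_2]_{h\Lambda}=[m_0+Z_1]_{h\Lambda}.$$

This channel is free of interference and, with uniform inputs, supports rate $\log h$. After decoding $m_0$, the receiver subtracts $[Z_1]_{h\Lambda}$ from $Y_1$ and is left with

$$aV+C_1+\big(h(cW+C_2)+N_1+hN_2+Q_{h\Lambda}(Z_1)\big).$$

The bracketed noise has power $\nu=h^2(q+2)$. So $m_1$ is decoded at rate $\frac12\log(1+p/\nu)$.

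*Estimation:* Linear estimation gives MSE $(p+\nu)/(a^2+p+\nu)$ at receiver 1, and $1-(\rho t+\bar\rho c)^2/(1+q+t^2)$ at receiver 2. After Wyner–Ziv refinement,

$$D_1=\frac{q+2}{\mathbf a_1^TK\mathbf a_1+h^2(q+2)},\qquad D_2=\frac1{1+q+t^2}\Big(1+\frac{(\bar\rho t-\rho c)^2}{1+q-c^2}\Big). \tag{17}$$

*A variant for low secondary rates:* The numerator $q+2$ is wasteful when $q$ is small. To avoid this, take $c=0$ and $q>0$, and use the scheme above on only a fraction $\tau$ of the blocks. On the other blocks, set $N_1=N_2=0$ and let $C_2$ carry further Wyner–Ziv bits about $V$ to receiver 1, precoded against $(aV+C_1)/h$.

On those blocks, $C_1$ and $C_2$ together carry rate

$$\frac12\log(1+h^2q+p)\ge\frac12\log\frac{q(p+\nu)}{q+2}.$$

The linear MSEs are no larger than before. Hence we achieve

$$D_1\le\frac{(1+2/q)\,q^\tau}{\mathbf a_1^TK\mathbf a_1+1},\qquad D_2\le\Big(\bar\rho^2+\frac{\rho^2(1+q)}{t^2}\Big)q^{-\tau}. \tag{18}$$

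## V. Performance Analysis

### A. The Distortion Region at High Power

We now finish the proof of Theorem 2. Take a point of $\mathcal O$ with parameters $(\omega,q)$. By decreasing $q$ if necessary, we may assume that $q=0$ or $\bar\rho^2s_2\ge1+q$. The implied constants below depend only on $(h_1,h,\rho)$, and $P$ is large.

*Case 1: $1+q\ge P^{1/3}$.* Take

$$K=\begin{pmatrix}P_1&\omega\sqrt{P_1P_2}\\ \omega\sqrt{P_1P_2}&P_2-q\end{pmatrix}\succeq0 .$$

Then (17) gives $D_1\le(q+2)/s_1$. Also $1+q+t^2=s_2$, and $\bar\rho^2t^2\ge\rho^2(1+q)$.

Let $c_0=\rho(1+q)/(\bar\rho t)$, with $c_0=0$ if $\rho=0$. If $c_0\le\sqrt q$, substituting $c=c_0$ in (17) gives $D_2=\bar\rho^2/(1+q)$. Otherwise $0\le\bar\rho t-\rho\sqrt q<\rho/\sqrt q$, and $c=\sqrt q$ gives $D_2\le(1+1/q)/s_2$. So both distortions are within a factor $1+1/q$ of (3).

To meet the power constraints, multiply $K$, $q$ and $c^2$ by $\eta=1-(\pi_1+\pi_2)/P$. This increases each expression in (17) by a factor of at most $1/\eta$. The total loss is $1+O(P^{-1/3})$.

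*Case 2: $1+q<P^{1/3}$.* Use (18) with $q'=P^{1/3}$ in place of $q$, and choose $\tau$ so that $q'^{\,\tau}=1+q$. Put $\delta=1/q'$ and $\eta=1-(\pi_1+\pi_2+q')/P$, and take

$$K=\eta\begin{pmatrix}P_1&(1-\delta)\sqrt{P_1P_2}\\(1-\delta)\sqrt{P_1P_2}&P_2\end{pmatrix}.$$

The power constraints hold. Moreover, $\mathbf a_1^TK\mathbf a_1+1\ge\eta(1-\delta)s_1(\omega)$ and $t^2\ge\eta\delta P_2\ge\eta P^{2/3}$. Therefore

$$D_1\le\frac{1+2\delta}{\eta(1-\delta)}\cdot\frac{1+q}{s_1},\qquad D_2\le\Big(1+\frac{2\beta^2\delta}\eta\Big)\frac{\bar\rho^2}{1+q}.$$

Both losses are $1+O(P^{-1/3})$, which proves Theorem 2. ∎

*Remark 1:* The condition $h_1h\ne1$ cannot be dropped. Let $h_1h=1$, $\rho=0$ and $P_1=P_2=P\to\infty$. The point of (3) with $\omega=0$ and $q=P$ has $1/D_1\to1+h^2$. Any code whose $D_2$ is within a factor $1+o(1)$ of this point has $\omega\to0$, by (4). Here $Y_2$ is a degraded version of $Y_1$, and the entropy power inequality conditioned on $W$ gives

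$$1/D_1\le h^2(s_2D_2-1)+1\to2<1+h^2 .$$

### B. Discussions and Numerical Results

To reach the value of $D_2$ in (2), any code needs $\|R\|^2\ge q$. The linear primary receiver of [1] then has $D_1\ge(1+h^2q)/s_1$. Wherever the HDA scheme applies, it therefore improves $D_1$ by a factor of at least $(1+h^2q)/(1+q)$, and no further improvement is possible.

*1. The example of [1].* Let $P_1=P_2=1$ and $h_1=h=1.5$. Then $s_1=s_2$, so $L=L_2$. For $0\le\omega<1$, we have $1\le A\le B\le2.5$ and $0<\alpha\le1/2$. These give $|A-h\alpha B|<(1-\alpha)B$, that is, $L_1<L$. Both thresholds are zero. Hence, for every $\rho>0$, no code attains any point of (2) with $q>0$. Part of the gap plotted in [1] is thus due to the outer bound.

*2. An exact positive threshold.* Let $P_1=9$, $P_2=1$, $h_1=4/3$, $h=3/2$ and $\omega=0$. The interference is very strong, and $(L_1,L,L_2)=(4,\,41/8,\,8)$. Theorem 1 gives

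$$\Big(\frac8{49},\frac{1-\rho^2}2\Big)\in\mathcal D\quad\Longleftrightarrow\quad\rho^2\le\frac{23}{39}.$$

At this $D_2$, the scheme of [1] cannot have $D_1$ below $13/49$.

*3. A case with $L_1>L$.* Let $P_1=P_2=1$, $h_1=3$, $h=1.5$ and $\omega=0$. The point (2) is achievable for $\rho\le0.455$ and is not achievable for $\rho\ge0.470$.

## VI. Conclusions

In very strong interference, the points of the Huang–Narayanan outer bound with $q>0$ are attained exactly up to an explicit correlation, and are unattainable beyond a second one. The two coincide when $L_1\le L$. For fixed $\rho<1$ and fixed gains with $h>1$ and $h_1h\ne1$, the bound (3) is tight to within a factor that tends to one as both powers grow.

We have not determined the exact threshold when $L_1>L$, the rest of the region at finite power, or the high-power region when $h_1h=1$.

## Appendix A: Facts on Gaussian Observations

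In each statement, the Gaussian noise is jointly independent of the signals and of the conditioning variable $M$, which is otherwise arbitrary.

**(F1)** Independent observations $O_\theta$ and $O_{\theta'}$ are together equivalent to $O_{\theta+\theta'}$. The function $\theta\mapsto I(G,R;O_\theta|M)$ is nondecreasing and concave. Its gradient is half the normalized $2\times2$ error covariance matrix of $(G,R)$ given $(M,O_\theta)$ [20]. In particular, it is Lipschitz with a constant that depends only on $\|G\|$ and $\|R\|$.

**(F2)** For $\sigma>0$,

$$|\mathsf h(X+\sigma Z|M)-\mathsf h(X'+\sigma Z|M)|\le\sigma^{-2}\max(\|X\|,\|X'\|)\,\|X-X'\| .$$

This is a form of the continuity property in [15]. To see it, apply (F1) to the pair $(X,X')$ along $\theta=vv^T/\sigma^2$ with $v=(1-t,t)^T$, and bound the derivative in $t$ by the Cauchy–Schwarz inequality. Consequently, when $\|X-X'\|\to0$, the observations $X+\sigma Z$ and $X'+\sigma Z$ can be exchanged in any information about $V$ or $F$.

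**(F3)** The function $\gamma\mapsto e^{2I(G;G_\gamma|M)}$ is concave. For each value of $M$, this is Costa's concavity of entropy power [17] after a perspective transformation. Averaging the information over $M$ takes a geometric mean, which preserves concavity. Also, the conditional entropy power inequality gives $\mathcal E(M,V_{(\lambda)})\ge\mathcal E(M)+\lambda$.

## Appendix B: Error Analysis of the HDA Scheme

Multiply both inputs by $1+\varepsilon$. The right sides of (16) are positive, so they strictly increase. We can then choose rates with

$$r_c>I(U_c;V),\qquad I(U;V,W|U_c)<r<I(U;Y_i|U_c),\qquad r_c+r<I(U_c,U;Y_i).$$

Call a tuple typical if its empirical second moments are close to those of the Gaussian model. Use tolerances that are fixed multiples of a small $\delta$ and increase from stage to stage. Gaussian information densities are affine in these moments. So an independently drawn codeword is typical with a given typical tuple with probability $e^{-n(I+O(\delta))}$, where $I$ is the corresponding mutual information. Note that $U$ is independent of $U_c$.

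The first search therefore succeeds with probability tending to one. Since $W$ is independent of $V$ and of the selected codeword, the triple $(U_c,V,W)$ is typical, and the second search succeeds too. The outputs are linear in the resulting tuple and in independent noises, so the transmitted pair is typical with each output.

Now condition on the sources, the noises, the selected indices and the selected codewords. The other codewords remain independent. Each has either its original law, or that law conditioned on having failed the encoder's test. For large $n$, that event has probability at least $1/2$. Thus a wrong pair is at most four times as likely to be typical with $Y_i$ as under independent drawing. The probability of a wrong typical pair is at most

$$4e^{n(r-I(U;Y_i|U_c)+O(\delta))}+4e^{n(r_c+r-I(U_c,U;Y_i)+O(\delta))}\to0 .$$

An encoder or decoder whose search fails outputs zero. All inputs and estimates then have squared length $O(n)$, so error events contribute vanishing power and distortion. Letting $\delta$ and then $\varepsilon$ tend to zero gives the distortions of Section IV-A.
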